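# Forecasting with Heterogeneous Dynamics in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies forecasts for $N$ short time series, each of which follows its own Gaussian vector autoregression. The distribution of the coefficients is unknown and may depend on the initial conditions. We show that Tweedie's formula survives heterogeneous dynamics. Once the panel reaches a fixed length, every moment of the oracle's predictive distribution, at every horizon, is determined by finitely many derivatives of the density of the observed sample. For bounded coefficients, the nonparametric maximum likelihood predictor then has a regret, summed over all units, of at most a power of $\log N$. It is therefore uniformly ratio optimal. Unit roots are allowed, and the shock covariance may take finitely many unknown values. In the first-order autoregression with heterogeneous intercept and persistence and known shock variance, three periods are necessary and sufficient for such a bound. With two periods the oracle forecast is identified, but the minimax regret grows polynomially in $N$.

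JEL CLASSIFICATION: C11, C14, C23, C53

KEY WORDS: Empirical Bayes, Forecasting, Panel Data, Random Coefficients, Ratio Optimality, Tweedie's Formula

## 1 Introduction

Our objective is to predict many short time series that do not share a law of motion. Workers differ in how long an earnings shock lasts, and banks differ in how quickly revenues recover from a downturn. A handful of observations says little about these differences for any one unit, but a large cross section is informative about their distribution. We ask whether a forecaster can do essentially as well as an oracle who knows this distribution.

We work with the panel vector autoregression
$$
Y_{it}=\Lambda_iW_t+\sum_{j=1}^pA_{ij}Y_{it-j}+U_{it},\qquad i=1,\dots,N,\quad t\ge 1. \tag{1}
$$
Here $Y_{it}\in\mathbb R^d$, and $W_t$ collects known aggregate regressors such as a constant, a trend, or a macroeconomic scenario. All coefficients are specific to the unit. The data end in period $T$, which stays fixed as $N$ grows.

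Liu, Moon, and Schorfheide (2020), henceforth LMS, proposed the oracle benchmark for this type of problem. In their model only strictly exogenous regressors have heterogeneous coefficients. Given the common parameters, the unit-level least squares estimator is then sufficient and normally distributed. Tweedie's formula expresses the oracle forecast through the derivative of its density. For a heterogeneous intercept and a common autoregressive coefficient, LMS prove that a feasible version of this forecast is ratio optimal.

This argument breaks down when lagged outcomes have heterogeneous coefficients, because the least squares estimator is neither sufficient nor normal. Nor can the oracle forecast be learned by regression, since $Y_{iT+1}$ is not observed for any unit. One can estimate the distribution of the coefficients, but that is an ill-posed inverse problem, and it is unclear how much of its difficulty the forecast inherits.

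We obtain three results. First, we prove a Tweedie formula for model (1). It covers all horizons and all predictive moments, and it holds once $T$ reaches an explicit threshold. For a scalar autoregression with an intercept the threshold is $2p+2$.

Second, we show that the nonparametric maximum likelihood predictor has total regret at most $(C_N\log N)^c$, where $C_N$ bounds the coefficients. The regret per unit is thus of the parametric order $1/N$, up to logarithms. No stationarity condition or preliminary estimator is needed.

Third, we find the shortest panel for which this is possible in the basic model
$$
Y_{it}=\lambda_i+\rho_iY_{it-1}+U_{it},\qquad U_{it}\sim iid\,N(0,1). \tag{2}
$$
With $C_N=\sqrt{\log N}$, the minimax total regret is at least of order $N$ for $T=1$. For $T=2$ it lies between a positive power of $N$ and $N^{1/2+o(1)}$. For every $T\ge3$ it is at most a power of $\log N$.

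The empirical Bayes approach goes back to Robbins (1956). Tweedie's formula was applied to normal means by Brown and Greenshtein (2009) and Efron (2011). For Gaussian location mixtures, Jiang and Zhang (2009) obtained nearly parametric regret by bounding it with a Hellinger distance. Soloff, Guntuboyina, and Sen (2025) treat multivariate means, and Adusumilli, Gu, and Tao (2026) treat adaptively sampled means. Chen and Wu (2026) sharpen the Hellinger bound by polynomial approximation. We follow this general strategy. In these papers the differential formula is available from the start, whereas here its existence is the main issue. Raphan and Simoncelli (2011) and Torres (2026) view Tweedie formulas as linear operators that have the likelihoods as eigenfunctions, and we use their observation that such operators can be composed.

In the panel literature, Gu and Koenker (2017) and Liu (2023) develop flexible predictors with a common autoregressive coefficient. Pesaran, Pick, and Timmermann (2024) compare individual, pooled, and parametric empirical Bayes forecasts under heterogeneous slopes. Chamberlain (2022) and Lee (2026) show that moment restrictions generally fail to deliver point identification when predetermined regressors have random coefficients. Tang and Yu (2026) restore identification using strictly exogenous covariates.

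Apart from LMS, the closest work is Song, Lee, and Ng (2026). They allow for heterogeneous intercepts, slopes, variances, and autoregressive errors, and they note that Tweedie's formula does not readily extend to this setting. They prove regret consistency of the maximum likelihood predictor, which in our normalization is a regret of $o(N)$. Their identification theorem assumes that the variance and persistence parameters have finite support. We allow continuous distributions of persistence and obtain a nearly parametric rate. Unlike them, we do not cover unit-specific covariates whose law is left unspecified.

Section 2 describes the model and Section 3 the oracle benchmark. Section 4 presents the Tweedie formula and the predictor. Section 5 establishes ratio optimality, Section 6 studies the basic model, and Section 7 concludes. All proofs are in the Appendix.

## 2 A Panel Forecasting Model with Heterogeneous Dynamics

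The initial condition of unit $i$ is $Y_i^0=(Y_{i,1-p},\dots,Y_{i0})$. We observe ${\cal Y}_i=(Y_i^0,Y_{i1},\dots,Y_{iT})\in\mathbb R^n$, where $n=d(p+T)$, and write $y$ for its realization. A unit-specific predictor can be included as a component of $Y_{it}$. The feedback from outcomes to that predictor is then heterogeneous as well.

### 2.1 The Likelihood Function

Let $\theta_i=(\Lambda_i,A_{i1},\dots,A_{ip},\Sigma_i)$.

**Assumption 2.1.**

(i) The units are independent and identically distributed.

(ii) Given $(\theta_i,Y_i^0)$, the shocks $U_{i1},U_{i2},\dots$ are $iid\ N(0,\Sigma_i)$.

(iii) $\Sigma_i$ takes at most $J$ positive definite values $\Sigma^{(1)},\dots,\Sigma^{(J)}$.

The forecaster knows neither these values nor which one applies to a given unit. Homoskedasticity corresponds to $J=1$.

Drop the subscript $i$, and set $a_0=I$, $a_j=-A_j$, and $u_t=\sum_{j=0}^pa_jy_{t-j}-\Lambda W_t$. Conditional on the initial observations, the likelihood is
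$$
k(y|\theta)=\prod_{t=1}^T\det(2\pi\Sigma)^{-1/2}\exp\left(-\tfrac12u_t'\Sigma^{-1}u_t\right).
$$

**Assumption 2.2.** The vectors $(W_t',\dots,W_{t+p}')'$, $t\ge1$, span a space of dimension $r$, and those with $t\le T-p$ already span it. Moreover,
$$
T\ge 2p+1+r\quad\text{if }d=1,\qquad\qquad T\ge p+(2p+1)d+r\quad\text{if }d>1.
$$

The first part says that future regressors do not move in directions that were absent from the sample. For $W_t=1$ it holds with $r=1$.

Let $w_t\in\mathbb R^r$ be the coordinates of $(W_t',\dots,W_{t+p}')'$ in a fixed basis of the span. Define
$$
s_t=-\sum_{j=0}^pa_j'\Sigma^{-1}u_{t+j}=\Gamma w_t-\sum_{l=-p}^p\Psi_ly_{t+l},\qquad \Psi_l=\sum_{j-j'=l}a_j'\Sigma^{-1}a_{j'}, \tag{3}
$$
where $\Gamma$ depends only on $\theta$. Writing $\partial_t$ for the gradient with respect to $y_t$, we have $s_t=\partial_t\log k$ for $t\le T-p$.

Collect the regressors in (3) into $Z_t=(y_{t-p}',\dots,y_{t+p}',w_t')'$. If $d=1$, then $\Psi_l=\Psi_{-l}$, and we use instead $Z_t=(y_t,\,y_{t-1}+y_{t+1},\dots,y_{t-p}+y_{t+p},\,w_t')'$.

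**Lemma 2.3.** *Under Assumption 2.2, the polynomial $\Delta(y)=\det\sum_{t=1}^{T-p}Z_tZ_t'$ is not identically zero.*

### 2.2 Correlated Random Effects

The Tweedie formula will allow any dependence between $\theta_i$ and $Y_i^0$. A nearly parametric regret requires some smoothness. Otherwise $\Lambda_i$ could be an arbitrary function of $Y_i^0$, and the problem would contain nonparametric regression. We use the following class of mixtures.

**Assumption 2.4.** Each unit draws a type $\tau=(A_1,\dots,A_p,\Sigma,\Lambda(\cdot),\mu_0,V_0)$, where $\Lambda(\cdot)$ is an affine function. Given the type, $Y_i^0\sim N(\mu_0,V_0)$ and $\Lambda_i=\Lambda(Y_i^0)$. For some $C\ge2$:

(i) the entries of $A_j$ and $\mu_0$ and the coefficients of $\Lambda(\cdot)$ lie in $[-C,C]$;

(ii) the eigenvalues of $\Sigma$ and $V_0$ lie in $[1/C,C]$.

The distribution of types is otherwise unrestricted. It may be continuous, discrete, or a point mass. The initial conditions may be stationary, or centered at $\lambda_i$ as in the example of LMS, and the autoregressive roots may be on or outside the unit circle. The class is not nested with the one in LMS, who impose smoothness directly on the density of $Y_{i0}$ given $\lambda_i$.

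We write ${\cal P}_J(C)$ for the set of models satisfying Assumptions 2.1 and 2.4, and $f_P$ for the density of ${\cal Y}_i$ under a model $P$.

## 3 Decision-Theoretic Foundation

The forecast target is $\varphi_i=\varphi(Y_{iT+1},\dots,Y_{iT+h})$ for a fixed polynomial $\varphi$. A linear $\varphi$ gives point forecasts, and higher degrees give the other predictive moments.

As in LMS, a selection rule $D_i\in\{0,1\}$, which may depend on the entire panel, determines which forecasts are evaluated. The compound risk is $\mathbb E_P\sum_iD_i(\widehat\varphi_i-\varphi_i)^2$. An oracle who knows $P$ minimizes it by reporting
$$
m_P({\cal Y}_i)=\mathbb E_P[\varphi_i\,|\,{\cal Y}_i].
$$
The regret, that is, the risk in excess of the oracle's, equals
$$
\mathrm{Reg}_N(\widehat\varphi;P,D)=\mathbb E_P\sum_{i=1}^ND_i\big(\widehat\varphi_i-m_P({\cal Y}_i)\big)^2 .
$$
It is largest when all units are selected, in which case we omit $D$.

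The next definition is a uniform version of the criterion of LMS. Let $\mathbb V_i$ be the posterior variance of $\mathbb E[\varphi_i|{\cal Y}_i,\theta_i]$ given ${\cal Y}_i$.

**Definition 3.1.** A predictor is uniformly ratio optimal over classes ${\cal P}_N$ if, for every $\epsilon_0>0$,
$$
\sup_{P\in{\cal P}_N}\ \sup_D\ \frac{\mathrm{Reg}_N(\widehat\varphi;P,D)}{\mathbb E_P\sum_iD_i\mathbb V_i+N^{\epsilon_0}}\longrightarrow0 .
$$

## 4 Implementation of the Optimal Forecast

### 4.1 Tweedie's Formula

Consider first the basic model (2). For $t<T$,
$$
\partial_t\log k=\lambda(1-\rho)-(1+\rho^2)y_t+\rho\,(y_{t-1}+y_{t+1}).
$$
The score $\partial_t\log f_P$ is the posterior mean of this expression. If $T\ge4$, we can regress it, over $t$, on a constant, $y_t$, and $y_{t-1}+y_{t+1}$. The fit is exact, and the last coefficient is $\mathbb E_P[\rho|y]$. Since $\partial_T\log k=-u_T$, the oracle's one-step forecast is
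$$
m_P(y)=y_T+\partial_T\log f_P(y)+(y_T-y_{T-1})\,\mathbb E_P[\rho|y]. \tag{4}
$$

In the general model the same regression recovers the two-sided coefficients $\Psi_l$. With $a(z)=\sum_ja_jz^j$, they satisfy
$$
\Psi(z):=\sum_l\Psi_lz^{-l}=a(1/z)'\,\Sigma^{-1}a(z). \tag{5}
$$
Forecasts depend on the one-sided factor $a(z)$. The factorization (5) is not unique, and its solutions are not polynomials in $\Psi$. The next theorem shows that a differential formula exists nevertheless.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 are satisfied. For every polynomial $\varphi$ there are an integer $\kappa\geq 0$ and a linear differential operator $B$ of finite order in $(y_1,\dots,y_T)$ such that*
$$
\Delta(y)^\kappa\;\mathbb E[\varphi\,|\,y,\theta]\;k(y|\theta)=B\,k(y|\theta) \tag{6}
$$
*for all $\Lambda,A_1,\dots,A_p$ and all $\Sigma\in\{\Sigma^{(1)},\dots,\Sigma^{(J)}\}$. The coefficients of $B$ are polynomials in $y$, the entries of the $\Sigma^{(g)}$, and $1/\det\Sigma^{(g)}$. The matrices $\Sigma^{(g)}$ need not be distinct.*

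*Consequently, let $\theta_i$ given $Y_i^0$ have any distribution with bounded support, and let $f$ be the implied conditional density of $(Y_{i1},\dots,Y_{iT})$. Wherever $\Delta(y)\ne0$,*
$$
\mathbb E[\varphi_i\,|\,{\cal Y}_i=y]=\frac{Bf(y)}{\Delta(y)^\kappa f(y)}. \tag{7}
$$

Because $B$ does not differentiate the initial condition, $f$ can be replaced by the joint density $f_P$.

The proof never factorizes $\Psi$. It considers the forecasts at all horizons together. They solve an infinite linear system whose coefficients are the $\Psi_l$ and whose right-hand side is available from derivatives of the likelihood. Two facts allow us to solve this system in finitely many polynomial operations. The determinant of $\Psi(z)$ never vanishes identically, because $a(0)=I$. And the coefficients of $\det a(z)$ satisfy monic polynomial equations whose coefficients are polynomials in $\Psi$.

### 4.2 Nonparametric Maximum Likelihood Estimation

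The predictor does not evaluate (7). Following Kiefer and Wolfowitz (1956), let $\widehat P\in{\cal P}_J(C_N)$ be any measurable estimator with
$$
\sum_{i=1}^N\log f_{\widehat P}({\cal Y}_i)\ \ge\ \sup_{Q\in{\cal P}_J(C_N)}\sum_{i=1}^N\log f_Q({\cal Y}_i)-1 .
$$
The type distribution and the covariance matrices are estimated jointly. The forecast is
$$
\widehat\varphi_i=m_{\widehat P}({\cal Y}_i). \tag{8}
$$
It involves no bandwidth, trimming, or sample splitting, and one estimate serves all targets.

## 5 Ratio Optimality

Formula (7) suggests that two models with similar densities must have similar forecasts. To make this precise we have to control the derivatives, the zeros of $\Delta$, and the regions in which the density is small. Let $H^2(P,Q)=\int(\sqrt{f_P}-\sqrt{f_Q})^2$. In this section $c$ depends only on $d,p,T,J,\varphi$, and the regressors $W_t$.

**Theorem 5.1.** *Suppose that Assumption 2.2 is satisfied. For all $P,Q\in{\cal P}_J(C)$ and $0<\varepsilon\le1/8$,*
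$$
\int(m_P-m_Q)^2f_P\ \le\ \big(C\log(1/\varepsilon)\big)^c\,\big\{H^2(P,Q)+\varepsilon^2\big\}.
$$

Thus, within the class, any estimator that fits the $T$ observed periods well also forecasts well. Applying the inequality to maximum likelihood gives our main result.

**Theorem 5.2.** *Suppose that Assumption 2.2 is satisfied. For all $N\ge8$ and $C_N\ge2$, the predictor (8) satisfies*
$$
\sup_{P\in{\cal P}_J(C_N)}\mathrm{Reg}_N(\widehat\varphi;P)\ \le\ (C_N\log N)^c .
$$
*In particular, it is uniformly ratio optimal over ${\cal P}_J(C_N)$ whenever $C_N=N^{o(1)}$.*

The growth condition on $C_N$ is the one that LMS impose on the intercept. Ratio optimality demands a subpolynomial regret only when the heterogeneity is degenerate. Theorem 5.2 delivers it for every distribution in the class. As a consequence, the average regret vanishes in any selected group whose size grows faster than $(C_N\log N)^c$, such as the $N^{0.1}$ units with the lowest current outcomes.

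Some power of $\log N$ is unavoidable. The model contains the normal means problem, for which Polyanskiy and Wu (2021) prove a lower bound of order $(\log N/\log\log N)^2$ over compactly supported priors.

Unbounded random effects are also covered. Call the smallest $C\geq 2$ for which a type satisfies the bounds in Assumption 2.4 its size.

**Corollary 5.3.** *Replace the bounds in Assumption 2.4 by $P\{\mathrm{size}>x\}\le b\exp(-x^a)$ for some $a,b>0$. With $C_N=(8\log N)^{1/a}$, the regret of (8) is bounded by a power of $\log N$ for large $N$.*

## 6 The Minimal Panel Length in the Basic Dynamic Model

We now consider one-step forecasts in model (2). Theorem 5.2 covers $T\ge4$, even when the variance is unknown. For shorter panels the score regression in Section 4.1 has too few observations. Let $e_t=y_t-y_{t-1}$ and
$$
B_1=\partial_T-\partial_{T-1}+e_T,\qquad B_2=\partial_T+e_{T-1},\qquad B_3=\partial_2-\partial_1+e_2 .
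$$

**Lemma 6.1.** *In model (2), $B_2(\rho k)=B_1k$ for every $T\ge2$. For $T=3$,*
$$
2e_2\,\rho k=\big\{2B_1+(e_1+e_3)B_2B_1-e_2B_1^2-B_2^2B_3\big\}k. \tag{9}
$$

With three periods, (4) and (9) give a Tweedie formula of third order. With two periods we have the differential equation
$$
(\partial_2+e_1)\big\{\mathbb E_P[\rho|y]\,f_P(y)\big\}=B_1f_P(y). \tag{10}
$$
It identifies the oracle forecast, because the expression in braces vanishes as $|y_2|\to\infty$. Locally, however, it leaves a constant of integration undetermined. The next theorem shows that this difference changes the attainable regret.

Fix any compact interval ${\cal I}$ of positive length. Let ${\cal B}(C)\subset{\cal P}_1(C)$ consist of the models of form (2) with $\rho_i\in{\cal I}$. Define the minimax regret over all predictors,
$$
{\cal R}_N(T)=\inf_{\widehat\varphi}\ \sup_{P\in{\cal B}(C_N)}\mathrm{Reg}_N(\widehat\varphi;P).
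$$

**Theorem 6.2.** *Suppose that $C_N\ge\sqrt{\log N}$. There are constants $c,c'>0$, depending only on $T$ and ${\cal I}$, such that for large $N$:*

*(i) ${\cal R}_N(1)\ge c'N$;*

*(ii) $N^{c'}\le{\cal R}_N(2)\le\sqrt N\,(C_N\log N)^c$;*

*(iii) ${\cal R}_N(T)\le(C_N\log N)^c$ for each $T\ge3$.*

*Maximum likelihood over ${\cal B}(C_N)$ attains both upper bounds.*

The lower bound in (ii) holds even if ${\cal I}$ is a short interval inside the stationary region. Its proof constructs two models whose densities almost coincide near one point but whose constants of integration in (10) differ. Farther from this point, the difference between the densities is hidden by other units. Thus two periods identify the oracle forecast, and the third period is what makes it learnable at a nearly parametric rate.

## 7 Conclusion

Heterogeneous dynamics do not prevent oracle forecasting in short panels. In a Gaussian vector autoregression with unit-specific coefficients, all predictive moments have a differential Tweedie formula, and maximum likelihood learns them at a total cost that is polylogarithmic in the number of units. In the basic model this takes exactly three periods.

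Several questions remain open. We have not determined the power of the logarithm or the exact exponent for $T=2$. The panel length in Assumption 2.2 need not be minimal, and our result for $T=3$ takes the variance as known. The analysis also does not cover non-Gaussian shocks or a continuum of shock variances.

## Appendix A: Theoretical Derivations and Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 2.3.** We construct a $y$ for which the matrix with rows $Z_t'$, $t\le T-p$, has full column rank. Its last $r$ columns are linearly independent by Assumption 2.2.

A proper subspace of $\mathbb R^{T-p}$ contains the vector $(x,x^2,\dots,x^{T-p})'$ for only finitely many $x$. We can therefore append up to $T-p-r$ such vectors, with distinct $x>1$, and keep the columns independent.

If $d>1$, choose $(2p+1)d$ such numbers $x_{ej}$ and let component $e$ of $y_t$ be $\sum_{j=0}^{2p}x_{ej}^t$. The matrices $(x_{ej}^l)_{j,\,|l|\le p}$ are nonsingular by the Vandermonde formula. Hence the columns formed from $y$ span the same space as the appended vectors.

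If $d=1$, choose $p+1$ numbers and let $y_t=\sum_{j=0}^px_j^t$. The matrix $(x_j^l+x_j^{-l})_{0\le j,l\le p}$ is nonsingular, because $x^l+x^{-l}$ is a polynomial of degree $l$ in $x+1/x$. The same conclusion follows. ∎

### A.2 Proofs for Section 4

We use three classical facts about commutative rings. The first is in Lombardi and Quitté (2015, Chapter III), and the others are in Atiyah and Macdonald (1969, Chapters 2, 3, and 5). An element is *integral* over a subring if it is a root of a monic polynomial with coefficients in that subring.

- **Kronecker's theorem.** If $F$ and $G$ are polynomials in one variable, the product of any coefficient of $F$ and any coefficient of $G$ is integral over the ring generated by the coefficients of $FG$.
- **Integral extensions.** Let ${\cal S}'$ be generated over ${\cal S}$ by finitely many integral elements. Then ${\cal S}'$ is a finitely generated ${\cal S}$-module, all its elements are integral, and every maximal ideal of ${\cal S}$ is the intersection with ${\cal S}$ of a prime ideal of ${\cal S}'$.
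- **Nakayama's lemma.** If a finitely generated ${\cal S}$-module ${\cal N}$ satisfies $\mathfrak m{\cal N}={\cal N}$ for every maximal ideal $\mathfrak m$, then ${\cal N}=0$.

**Proof of Theorem 4.1.**

*Step 1: Functions that have a Tweedie formula.* Treat the entries of the symmetric matrices $\Sigma^{(g)}$ as indeterminates. Let ${\cal S}_0$ be the real algebra generated by these entries and the $1/\det\Sigma^{(g)}$, and let ${\cal O}={\cal S}_0[y,1/\Delta]$.

Let ${\cal M}$ be the product of $J$ copies of the polynomial ring ${\cal O}[\Lambda,A_1,\dots,A_p]$, with that ring embedded diagonally. We write $\Sigma$ for the matrix over ${\cal M}$ whose $g$th component is $\Sigma^{(g)}$. An element of ${\cal M}$ is thus a function of $y$ and $\theta$. For any polynomial $\varphi$ in the outcomes, $\langle\varphi\rangle:=\mathbb E[\varphi|y,\theta]$ belongs to ${\cal M}$.

Let ${\cal V}$ be the set of $v\in{\cal M}$ such that $vk=Bk$ for a differential operator $B$ in $(y_1,\dots,y_T)$ with coefficients in ${\cal O}$. The operator must be the same in all $J$ components. We will show that $\langle\varphi\rangle\in{\cal V}$. Clearing denominators then gives (6), and integrating over $\theta$ gives (7).

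The set ${\cal V}$ is an ${\cal O}$-module that contains $1$. If $v\in{\cal V}$ and $1\le t\le T$, the entries of $k^{-1}\partial_t(vk)$ are in ${\cal V}$. Moreover, if $v_0\in{\cal V}$ does not depend on $y$, then $v_0{\cal V}\subset{\cal V}$. Indeed, $v_0k=B_0k$ and $vk=Bk$ imply $v_0vk=BB_0k$.

The entries of $s_t$ are in ${\cal V}$ for $t\le T-p$. The coefficient matrix in (3) equals
$$
\Big(\sum_{t\le T-p}s_tZ_t'\Big)\Big(\sum_{t\le T-p}Z_tZ_t'\Big)^{-1},
$$
so the entries of $\Gamma$ and of the $\Psi_l$ are in ${\cal V}$. They do not depend on $y$, and ${\cal V}$ is therefore closed under multiplication by them.

Let ${\cal S}\subset{\cal M}$ be the ring generated by ${\cal S}_0$ and the entries of the $\Psi_l$. It is a finitely generated real algebra, hence Noetherian, and ${\cal V}$ is an ${\cal S}$-submodule of ${\cal M}$.

*Step 2: The determinant of $\Psi(z)$.* Let $\alpha(z)=\det a(z)=\sum_{j=0}^{pd}\alpha_jz^j$, so that $\alpha_0=1$. By (5),
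$$
\gamma(z):=\det\Psi(z)=\alpha(z)\,\alpha(1/z)/\det\Sigma .
$$
The coefficients of $\gamma$ are in ${\cal S}$. Kronecker's theorem, applied to $\alpha(z)$ and $z^{pd}\alpha(1/z)/\det\Sigma$, shows that each $\alpha_j/\det\Sigma$ is integral over ${\cal S}$. The element $\det\Sigma$ is also integral, since it is a root of $\prod_g(x-\det\Sigma^{(g)})$. Let ${\cal S}'$ be generated over ${\cal S}$ by these elements. It is a finitely generated ${\cal S}$-module, and it contains $1/\det\Sigma$ and all the $\alpha_j$.

We claim that $\gamma(z)$ is nonzero modulo every maximal ideal $\mathfrak m$ of ${\cal S}$. Take a prime ideal $\mathfrak p$ of ${\cal S}'$ with $\mathfrak p\cap{\cal S}=\mathfrak m$. Over the integral domain ${\cal S}'/\mathfrak p$, the element $\det\Sigma$ is a unit, and $\alpha(z)\ne0$ because $\alpha_0=1$. Hence $\gamma(z)\ne0$ modulo $\mathfrak p$, which proves the claim.

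*Step 3: A linear system for the forecasts.* We use induction on the degree of $\varphi$, starting from $\langle1\rangle=1$. Suppose that the assertion holds for all polynomials in future outcomes up to a given degree, and let $\varphi$ be one of them. Define
$$
x_h=\langle Y_{T+h}\,\varphi\rangle\in{\cal M}^d,\qquad X(z)=\sum_{h\ge1}x_hz^h,
$$
where $X$ is a formal power series. It suffices to show that $x_h\in{\cal V}^d$ for all $h$.

Let $k_{T'}$ be the likelihood through a period $T'\ge\max\{T,t+p\}$ beyond the horizon of $\varphi$. Then $\partial_tk_{T'}=s_tk_{T'}$ and $k\langle\varphi\rangle=\int\varphi\,k_{T'}\,dy_{T+1}\cdots dy_{T'}$. Differentiation under the integral for $t\le T$, and integration by parts for $t>T$, give
$$
\langle s_t\varphi\rangle=\begin{cases}k^{-1}\partial_t\big(k\langle\varphi\rangle\big),&1\le t\le T,\\ -\langle\partial_t\varphi\rangle,&t>T.\end{cases}
$$
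In both cases $\langle s_t\varphi\rangle\in{\cal V}^d$. On the other hand, (3) gives
$$
\langle s_t\varphi\rangle=\Big(\Gamma w_t-\sum_{l:\,t+l\le T}\Psi_ly_{t+l}\Big)\langle\varphi\rangle-\sum_{l:\,t+l>T}\Psi_l\,x_{t+l-T}.
$$
The first term is in ${\cal V}^d$ by Step 1. The last sum is the coefficient of $z^{t-T}$ in $\Psi(z)X(z)$. This series has no powers below $z^{1-p}$, and $T\ge p$. Hence all its coefficients are in ${\cal V}^d$. Multiplying by the adjugate of $\Psi(z)$, whose coefficients are in ${\cal S}$, yields
$$
\gamma(z)X(z)\equiv0\pmod{\cal V}. \tag{A.1}
$$

*Step 4: Finite generation.* For all large $h$, the shock $U_{T+h}$ is independent of $\varphi$ given $(y,\theta)$. Therefore
$$
\sum_{j=0}^pa_jx_{h-j}=\Lambda W_{T+h}\langle\varphi\rangle .
$$
The entries of $W_{T+h}$ are real numbers. It follows that the entries of all coefficients of $a(z)X(z)$ lie in one finite-dimensional real subspace of ${\cal M}$. After multiplication by the adjugate of $a(z)$, the same is true of $\alpha(z)X(z)$.

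Because $\alpha_0=1$, the power series $1/\alpha(z)$ has coefficients in ${\cal S}'$. So the entries of all $x_h$ lie in a finitely generated ${\cal S}'$-module, which is also finitely generated over ${\cal S}$. Let ${\cal N}$ be the ${\cal S}$-submodule of ${\cal M}/{\cal V}$ generated by these entries. Since ${\cal S}$ is Noetherian, ${\cal N}$ is finitely generated.

*Step 5: Solving the system.* Fix a maximal ideal $\mathfrak m$ of ${\cal S}$, and read (A.1) in the vector space ${\cal N}/\mathfrak m{\cal N}$ over the field ${\cal S}/\mathfrak m$. By Step 2, $\gamma(z)$ has a lowest nonzero coefficient. If $X(z)$ had one as well, their product would be a nonzero coefficient of $\gamma(z)X(z)$. So every $x_h$ vanishes in the quotient, that is, ${\cal N}=\mathfrak m{\cal N}$. Nakayama's lemma gives ${\cal N}=0$, which completes the induction. ∎

### A.3 Proofs for Section 5

Set $L=C\log(1/\varepsilon)\ge4$. The exponent $c$ may increase from line to line, and it absorbs multiplicative constants.

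#### A.3.1 Two Lemmas

**Lemma A.1.** *There is a cube $K=[-R,R]^n$ with $R\le L^c$, partitioned into cubes $I$ of common side $\delta\in[L^{-c},1]$, such that every $P\in{\cal P}_J(C)$ has the following properties.*

*(a) $P\{{\cal Y}_i\notin K\}\le\varepsilon^4$. For each fixed $j$, $\int(1+|y|)^jf_P\le L^c$ and $\int_{K^c}(1+|y|)^jf_P\le L^c\varepsilon^2$.*

*(b) $|m_P(y)|\le L^c(1+|y|)^{\deg\varphi}$ on $\mathbb R^n$.*

*(c) On the complex polydisc of radius $2\delta$ around the center $y_I$ of any cube $I$, the functions $f_P$, $\log f_P$, and $m_P$ are holomorphic and satisfy*
$$
|f_P/f_P(y_I)-1|\le\tfrac12,\qquad|\log f_P|+|m_P|\le L^c .
$$

**Proof.** Given a type $\tau$, the vector ${\cal Y}_i$ is Gaussian with mean and covariance bounded by $C^c$. The Gaussian tail bound and the Cauchy–Schwarz inequality give (a).

The function $m_\tau(y)=\mathbb E[\varphi_i|y,\tau]$ is a polynomial of degree at most $\deg\varphi$ with coefficients bounded by $C^c$. Since $m_P(y)$ is an average of the $m_\tau(y)$, (b) follows.

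The log density $\log f_\tau$ is a quadratic polynomial with coefficients bounded by $C^c$. It and its gradient are bounded by $L^c$ on the complex polydisc of radius $R+2$. We can thus choose $\delta$ so that $|f_\tau/f_\tau(y_I)-1|\le1/2$ on each small polydisc, for all $\tau$. Integrating $f_\tau$ and $m_\tau f_\tau$ over $\tau$ gives (c). ∎

Let $\|u\|_I$ denote the root mean square of $u$ over $I$. The next lemma handles both differentiation and division by a polynomial.

**Lemma A.2.** *Fix a multi-index $\beta$ and a nonzero real polynomial $\Delta_0$ on $\mathbb R^n$. Let $I$ be a cube of side $\delta\le1$. Let $u$ be real on $I$, and holomorphic and bounded by $M$ on the concentric polydisc of radius $2\delta$. For every integer $D\ge1$,*
$$
\sup_I|\partial^\beta u|\le(2D/\delta)^c\Big\{\|\Delta_0u\|_I+\big(1+\sup_I|\Delta_0|\big)M2^{-D}\Big\},
$$
*where $c$ depends only on $n$, $\beta$, and $\Delta_0$.*

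**Proof.** Let $q$ be a real polynomial of degree at most $D$. Markov's inequality for polynomials bounds each partial derivative of $q$ on $I$ by $(2D^2/\delta)\sup_I|q|$. Hence $|q|\ge\frac12\sup_I|q|$ on a subcube $I'$ of side $\delta'=\delta/(4nD^2)$. In particular,
$$
\sup_I|q|\le2(4nD^2)^{n/2}\|q\|_I. \tag{A.2}
$$

If $\Delta_0$ has degree $e$, one of its derivatives of order $e$ is a nonzero constant. Markov's inequality on $I'$ then shows that $\sup_{I'}|\Delta_0|$ is at least a constant times $(\delta')^e$. Therefore $\sup_I|q|\le(2D/\delta)^c\sup_I|\Delta_0q|$. Applying (A.2) to $\Delta_0q$, with $D+e$ in place of $D$, and Markov's inequality to $q$, we obtain
$$
\sup_I|\partial^\beta q|\le(2D/\delta)^c\|\Delta_0q\|_I .
$$

Now let $q$ be the Taylor polynomial of $u$ of degree $D$ at the center. On the polydisc of radius $\delta$, the homogeneous term of degree $j$ is bounded by $M2^{-j}$. So $|u-q|\le M2^{-D}$ there, and Cauchy's estimate gives $|\partial^\beta(u-q)|\le\beta!\,(2/\delta)^{|\beta|}M2^{-D}$ on $I$. The triangle inequality completes the proof. ∎

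#### A.3.2 Main Theorems

**Proof of Theorem 5.1.** Write
$$
v=f_P-f_Q,\qquad w=f_P+f_Q,\qquad g=m_Pf_P-m_Qf_Q .
$$
The two models together have at most $2J$ covariance matrices. Theorem 4.1, with $2J$ in place of $J$, provides one operator that is valid for both. Hence
$$
\Delta^\kappa g=Bv, \tag{A.3}
$$
where $\kappa$ and the order of $B$ are fixed and the coefficients of $B$ are bounded by $L^c$ on $K$.

Fix a cube $I$ and let $w_I=w(y_I)$. By Lemma A.1(c), $|v|\le2w_I$ and $|g|\le L^cw_I$ on its polydisc. Apply Lemma A.2 with $D=\lceil\log_2(1/\varepsilon)\rceil$, first to $v$ with $\Delta_0=1$ and then to $g$ with $\Delta_0=\Delta^\kappa$. For each fixed $\beta$ this gives
$$
\sup_I|\partial^\beta v|\le L^c\big(\|v\|_I+\varepsilon w_I\big),\qquad
\sup_I|g|\le L^c\big(\|Bv\|_I+\varepsilon w_I\big)\le L^c\big(\|v\|_I+\varepsilon w_I\big).
$$
On $I$ we have $w_I/2\le w\le3w_I/2$. We square these bounds, divide by $w$, integrate, and sum over the cubes. Since $\int v^2/w\le2H^2$ and $\int w=2$,
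$$
\int_K\frac{(\partial^\beta v)^2}{w}\le L^c(H^2+\varepsilon^2),\qquad\int_K\frac{g^2}{w}\le L^c(H^2+\varepsilon^2). \tag{A.4}
$$
The first bound does not use (A.3). Finally,
$$
(m_P-m_Q)\,w=2g-(m_P+m_Q)\,v. \tag{A.5}
$$
By Lemma A.1(b) and (A.4), $\int_K(m_P-m_Q)^2w\le L^c(H^2+\varepsilon^2)$. By Lemma A.1(a) and (b), the integral over $K^c$ is at most $L^c\varepsilon^2$. ∎

**Proof of Theorem 5.2.** Take $C=C_N$ and $\varepsilon=1/N$. Steps 1 and 2 are a version of the usual entropy argument for mixtures; see Ghosal and van der Vaart (2001).

*Step 1: A finite net.* There are at most $L^c$ cubes. By Lemma A.1(c), on each cube both $\log f_Q$ and $m_Q$ are within $1/(4N)$ of their Taylor polynomials of some common degree at most $L^c$. In the variable $(y-y_I)/(2\delta)$, the coefficients are bounded by $L^c$.

Round these coefficients to a grid of mesh $1/(NL^c)$, and choose one model for each pattern of rounded coefficients that occurs. This gives a set ${\cal Q}\subset{\cal P}_J(C_N)$ with $\log|{\cal Q}|\le L^c$. Every model in the class is within $1/N$ of a member of ${\cal Q}$, uniformly on $K$, in both log density and forecast. Let $\widetilde Q$ be such a member for $\widehat P$.

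*Step 2: Hellinger distance.* Let ${\cal E}$ be the event that all ${\cal Y}_i$ lie in $K$, so that $P({\cal E}^c)\le N^{-3}$. Define
$$
S_1=\sum_{Q\in{\cal Q}}e^{NH^2(P,Q)/2}\prod_{i=1}^N\sqrt{f_Q({\cal Y}_i)/f_P({\cal Y}_i)} .
$$
Since $\int\sqrt{f_Pf_Q}=1-H^2(P,Q)/2$, we have $\mathbb ES_1\le|{\cal Q}|$. On ${\cal E}$, the log likelihood ratio of $\widetilde Q$ against $P$ is at least $-2$. Hence, on ${\cal E}$,
$$
NH^2(P,\widetilde Q)\le2+2\log(1+S_1).
$$

*Step 3: In-sample loss.* Let $\psi_Q=(m_Q-m_P)^2\,\mathbb I_K$. These functions have a common bound $M\le L^c$. Define
$$
S_2=\sum_{Q\in{\cal Q}}\exp\Big\{\frac1M\Big(\sum_i\psi_Q({\cal Y}_i)-2N\int\psi_Qf_P\Big)\Big\}.
$$
Because $e^x\le1+2x$ on $[0,1]$, we have $\mathbb ES_2\le|{\cal Q}|$. On ${\cal E}$,
$$
\sum_i(m_{\widehat P}-m_P)^2({\cal Y}_i)\le\frac2N+4N\int\psi_{\widetilde Q}f_P+2M\log(1+S_2). \tag{A.6}
$$
By Theorem 5.1 and Step 2, the right side is at most $L^c\{1+\log(1+S_1)+\log(1+S_2)\}$. By Jensen's inequality its expectation is at most $L^c$.

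On ${\cal E}^c$, Lemma A.1(a) and (b) and the Cauchy–Schwarz inequality bound the contribution to the regret by $NL^cN^{-3/2}$. This proves the regret bound. Ratio optimality follows because $(C_N\log N)^c=o(N^{\epsilon_0})$. ∎

**Proof of Corollary 5.3.** Let $P_N$ be $P$ conditioned on a size of at most $C_N$. The regret is at most
$$
2\,\mathbb E_P\sum_i(m_{\widehat P}-m_{P_N})^2({\cal Y}_i)+2N\int(m_{P_N}-m_P)^2f_P .
$$
Conditional on all $N$ sizes being at most $C_N$, Theorem 5.2 bounds the first term. The complementary event has probability at most $bN^{-7}$. All moments under $P$ are finite, so this event contributes $o(1)$ by Lemma A.1(b) and the Cauchy–Schwarz inequality.

For the second term, note that
$$
(m_P-m_{P_N})({\cal Y}_i)=\mathbb E_P\big[(\varphi_i-m_{P_N}({\cal Y}_i))\,\mathbb I\{\mathrm{size}>C_N\}\,\big|\,{\cal Y}_i\big].
$$
By the Jensen and Cauchy–Schwarz inequalities, its mean square is $O(C_N^cN^{-4})$. ∎

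### A.4 Proofs for Section 6

#### A.4.1 Formulas and Upper Bounds

**Proof of Lemma 6.1.** We have $\partial_T\log k=-u_T$, and $\partial_t\log k=-u_t+\rho u_{t+1}$ for $t<T$. Also $u_t-u_{t-1}=e_t-\rho e_{t-1}$. Hence
$$
B_1k=\rho(e_{T-1}-u_T)k=\rho B_2k .
$$
For $T=3$, the same calculation gives $B_3k=\{(e_1+e_3)\rho-e_2\rho^2\}k$.

The operator $B_2$ commutes with multiplication by $e_1$ and $e_2$, and it satisfies $B_2e_3=e_3B_2+1$. Applying it twice yields
$$
\begin{aligned}
B_2B_3k&=\rho k+(e_1+e_3)B_1k-e_2\rho B_1k,\\
B_2^2B_3k&=2B_1k+(e_1+e_3)B_2B_1k-e_2\rho B_2B_1k .
\end{aligned}
$$
Direct calculation shows that $B_2B_1=B_1B_2+2$. Thus $\rho B_2B_1k=B_1^2k+2\rho k$, and substitution gives (9). ∎

**Proof of the upper bounds in Theorem 6.2.** The proof of Theorem 5.2 applies to maximum likelihood over any subclass that contains $P$. This settles $T\ge4$. For $T=3$, equations (4) and (9) give (A.3) with $e_2$ in place of $\Delta^\kappa$, and the proofs of Theorems 5.1 and 5.2 apply without change.

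For $T=2$, let $g_\rho=\mathbb E_P[\rho|y]f_P-\mathbb E_Q[\rho|y]f_Q$. By (10), $(\partial_2+e_1)g_\rho=B_1v$. Solve this equation from $y_2=-\infty$ if $e_1\ge0$, and from $y_2=+\infty$ otherwise. In either case the integration kernel is at most one in absolute value, so $\sup_{y_2}|g_\rho|\le\int|B_1v|\,dy_2$. Consequently,
$$
\int_K|g_\rho|\le2R\int_{\mathbb R^3}|B_1v|\le L^c(H+\varepsilon).
$$
On $K$, the last step uses the first bound in (A.4) and the Cauchy–Schwarz inequality. Off $K$, it uses $|B_1v|\le L^c(1+|y|)w$ and Lemma A.1(a).

By (4), $g=(y_2+\partial_2)v+e_2g_\rho$. Equation (A.5) and Lemma A.1(a) and (b) now give
$$
\int(m_P-m_Q)^2f_P\le L^c(H+\varepsilon).
$$
We insert this bound into (A.6) and use $NH\le\sqrt N(1+NH^2)$. ∎

#### A.4.2 A Perturbation That Is Locally Invisible

The construction matches moments, a device familiar from Lepski, Nemirovski, and Spokoiny (1999). For $z=(z_1,z_2)$ define
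$$
q_\rho(z)=z_1^2+(z_2-\rho z_1)^2,\qquad\chi(z;b,\rho)=\exp\big\{b\,(z_2+(1-\rho)z_1)-q_\rho(z)/2\big\}.
$$

**Lemma A.3.** *Let ${\cal I}_0$ be a compact interval of positive length. There are constants $c_0\ge1$ and $c_1>0$ with the following property. For every integer $D\ge1$, there is a finitely supported signed measure $\nu$ on $[-\sqrt D,\sqrt D]\times{\cal I}_0$, of total variation at most $c_0^D$, such that $F=\int\chi\,d\nu$ and $G=\int\rho\chi\,d\nu$ satisfy*
$$
|F(z)|+\big|G(z)-e^{-z_1z_2-2z_1^2}\big|\le e^{-D}\qquad\text{for all }z\in\mathbb C^2\text{ with }|z|\le c_1\sqrt D .
$$

**Proof.** Let $\omega_i$ be the $i$th moment of the standard normal distribution, which is zero for odd $i$. Define a linear functional on polynomials in $(b,\rho)$ by
$$
{\cal L}(b^i\rho^j)=\text{the coefficient of }\rho^1\text{ in }\ \omega_i\,(1+2/\rho)^{i/2}\rho^j .
$$
Then $|{\cal L}(b^i\rho^j)|\le(3i)^{i/2}$, with $0^0=1$.

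We apply ${\cal L}$ to the Taylor coefficients of $\chi$ in $z$. Replacing $b^i$ by $\omega_i(1+2/\rho)^{i/2}$ turns $\chi$ into
$$
\exp\Big\{\Big(\frac12+\frac1\rho\Big)(z_2+(1-\rho)z_1)^2-\frac{q_\rho(z)}2\Big\}=\exp\Big\{\frac{(z_1+z_2)^2}\rho-z_1z_2-2z_1^2\Big\}.
$$
The right side contains no positive powers of $\rho$. Thus, as power series in $z$,
$$
{\cal L}\chi=0,\qquad{\cal L}(\rho\chi)=e^{-z_1z_2-2z_1^2}. \tag{A.7}
$$

Take $D+2$ equally spaced nodes in each of $[-\sqrt D,\sqrt D]$ and ${\cal I}_0$, including the endpoints. To each point of the product grid, let $\nu$ assign the value of ${\cal L}$ at its Lagrange basis polynomial. Then integration against $\nu$ agrees with ${\cal L}$ on polynomials of degree at most $D+1$ in each variable.

In the variables $(b/\sqrt D,\rho)$, the absolute coefficients of a basis polynomial sum to at most $e^{O(D)}$. This holds because the nodes are bounded and, on an interval of length $l$, each Lagrange denominator is at least $(l/(2e))^{D+1}$ in absolute value. Moreover, $|{\cal L}((b/\sqrt D)^i\rho^j)|\le6^{(D+1)/2}$ for $i\le D+1$. So the total variation of $\nu$ is at most $c_0^D$.

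The Taylor coefficients of $\chi$ of order at most $D$ have degree at most $D$ in each of $b$ and $\rho$. By (A.7), the functions $F$ and $G-e^{-z_1z_2-2z_1^2}$ therefore vanish to order $D+1$ at zero. Both are bounded by $e^{O(D)}$ on the complex ball of radius $\sqrt D$. The Schwarz lemma bounds them by $e^{O(D)}(|z|/\sqrt D)^{D+1}$, and it remains to take $c_1$ small. ∎

#### A.4.3 Lower Bounds

For any two models $P_+$ and $P_-$ and any predictor,
$$
\max_\pm\mathrm{Reg}_N(\widehat\varphi;P_\pm)\ \ge\ \frac N4\,\big(1-\sqrt N\,H(P_+,P_-)\big)\int(m_+-m_-)^2\min(f_+,f_-). \tag{A.8}
$$
To see this, add the two regrets and use $(x-m_+)^2+(x-m_-)^2\ge(m_+-m_-)^2/2$. The smaller of the two joint densities is at least the product of the minimum for unit $i$ and the minimum for the other $N-1$ units. The latter integrates to at least $1-\sqrt NH$.

In all models below, $Y_{i0}\sim N(0,1)$ and $\lambda_i=\ell_i+(1-\rho_i)Y_{i0}$, with $(\ell_i,\rho_i)$ independent of $Y_{i0}$. The deviations $x_t=y_t-y_0$ then satisfy $x_t=\ell+\rho x_{t-1}+u_t$ with $x_0=0$. They are independent of $Y_{i0}$, so we can work with their density alone.

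**Proof of Theorem 6.2(i).** Take $\ell=0$ and two distinct values $\rho_\pm\in{\cal I}$. The densities coincide, and $m_+-m_-=(\rho_+-\rho_-)x_1$. The claim follows from (A.8). ∎

**Proof of the lower bound in Theorem 6.2(ii).** Choose $\rho_0\ne0$ and $\eta\in(0,1)$ with ${\cal I}_0=[\rho_0-\eta,\rho_0+\eta]\subset{\cal I}$. Write $q=q_{\rho_0}$, and take $\eta$ so small that $\frac34q\le q_\rho\le\frac54q$ for $\rho\in{\cal I}_0$.

Let $D$ be large, and take $\nu$, $F$, and $G$ from Lemma A.3. Decrease $c_1$ if necessary, so that $5q(z)/8\le D$ for real $z$ with $|z|\le c_1\sqrt D$. Set $\beta=c_0^D$ and $X=c_4\sqrt D$, where $c_4\ge1$ is chosen in Step 2. Constants below, including those implicit in $\gtrsim$ and $\asymp$, depend only on $\rho_0$ and $\eta$.

*Step 1: The two models.* Index types by $(b,\rho)$, with $\ell=b+(\rho_0-\rho)X$. Let $k(x|b,\rho)$ be the density of $x=(x_1,x_2)$, and let $x^*=(X,(1+\rho_0)X)$. Expanding the quadratic exponent at $x^*$ gives
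$$
k(x^*+z|b,\rho)=k(x^*|b,\rho)\,e^{\zeta'z}\,\chi(z;b,\rho),\qquad\zeta=-X(1-\rho_0,\,1)' .
$$

Let $\mu$ be the measure $2|\nu|$ plus a point mass of size $\beta$ at each of the four types
$$
(b,\rho)=(-X,\ \rho_0\pm\eta),\qquad(b,\rho)=(-X\pm\eta X,\ \rho_0).
$$
For these types, the linear part of $\log\chi$ is $\zeta'z\pm\eta Xz_1$ or $\zeta'z\pm\eta X(z_2+(1-\rho_0)z_1)$. Hence $M=\int\chi\,d\mu$ satisfies, for some $c_2>0$ that does not depend on $c_4$,
$$
M(z)\ge\beta\exp\{\zeta'z+c_2X|z|-5q(z)/8\},\qquad M(z)\ge2|F(z)|. \tag{A.9}
$$

For $s\in(0,1]$, let $P_\pm$ have type distribution proportional to $(\mu\pm s\nu)/k(x^*|b,\rho)$. Their densities at $x^*+z$ are proportional to $e^{\zeta'z}(M\pm sF)$. Define
$$
Z=\int e^{\zeta'z}M(z)\,dz=\int\frac{d\mu}{k(x^*|b,\rho)},\qquad\bar f=\frac{e^{\zeta'z}M}Z,\qquad\psi=\frac{sF}M,\qquad\bar\psi=\int\psi\bar f .
$$
Then $f_\pm=\bar f\,(1\pm\psi)/(1\pm\bar\psi)$. Since $|\psi|\le1/2$, we have $f_\pm\ge\bar f/3$ and $|f_+-f_-|\le\frac83|\psi-\bar\psi|\bar f$.

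All types have $|\ell|\le3X$, so $e^{-O(X^2)}\le k(x^*|b,\rho)\le1$. Once $c_4$ is fixed, it follows that $\beta Z\le e^{c_5D}$ for a constant $c_5$.

*Step 2: The densities are close.* By the preceding bounds and (A.9),
$$
H^2(P_+,P_-)\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le11\int\psi^2\bar f\le\frac{11s^2}{\beta Z}\int F(z)^2\,e^{-c_2X|z|+5q(z)/8}\,dz .
$$
By Lemma A.3, the region $|z|\le c_1\sqrt D$ contributes at most $e^{-D}\int e^{-c_2X|z|}dz\le e^{-D}$ to the last integral.

For all real $z$ we have $|F(z)|\le\beta\exp\{c_3\sqrt D|z|-3q(z)/8\}$, where $c_3$ does not depend on $c_4$. The remaining region thus contributes at most
$$
c_0^{2D}\int_{|z|>c_1\sqrt D}\exp\{-(c_2c_4-2c_3)\sqrt D\,|z|\}\,dz .
$$
We fix $c_4$ so large that this is at most $e^{-D}$. Therefore
$$
H^2(P_+,P_-)\le\frac{22\,s^2e^{-D}}{\beta Z}. \tag{A.10}
$$

*Step 3: The forecasts differ.* Consider the disc $|z|\le1/X$. There $e^{\zeta'z}\asymp1$, and $\chi\asymp1$ for all types in the support of $\mu$. Hence $M\asymp\beta$ and $|\partial_2M|\lesssim X\beta$. By Lemma A.3 and Cauchy's estimate, $G\ge1/2$ and $|F|+|\partial_2F|\lesssim e^{-D}$.

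With $M_1=\int\rho\chi\,d\mu=O(\beta)$, the posterior means of $\rho$ differ by
$$
\frac{M_1+sG}{M+sF}-\frac{M_1-sG}{M-sF}=\frac{2s\,(GM-FM_1)}{M^2-s^2F^2}\gtrsim\frac s\beta .
$$
The scores differ by $\partial_2\log\{(1+\psi)/(1-\psi)\}=O(sXe^{-D}/\beta)$. Also $y_2-y_1=\rho_0X+O(1/X)$ with $\rho_0\ne0$. So (4) gives $|m_+-m_-|\gtrsim sX/\beta$ on the disc.

The disc has area $\pi/X^2$, and $\min(f_+,f_-)\gtrsim\beta/Z$ on it. Consequently,
$$
\int(m_+-m_-)^2\min(f_+,f_-)\gtrsim\frac{s^2}{\beta Z}. \tag{A.11}
$$

*Step 4: Choice of $D$ and $s$.* Let $D=\lfloor c_6\log N\rfloor$, where $c_6>0$ satisfies $(1+c_5)c_6\le1$ and $9c_4^2c_6\le1$. The first condition ensures that
$$
s^2=\frac{\beta Z\,e^D}{100N}
$$
is at most one. The second ensures that $|\ell|\le\sqrt{\log N}\le C_N$, so both models belong to ${\cal B}(C_N)$ for large $N$.

By (A.10), $\sqrt NH(P_+,P_-)\le1/2$. Combining (A.8) and (A.11) gives
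$$
{\cal R}_N(2)\gtrsim\frac{Ns^2}{\beta Z}=\frac{e^D}{100}\gtrsim N^{c_6}.
$$
The lower bound follows for any $c'\in(0,c_6)$. ∎
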